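# The Strength of Split Cuts for Metric Capacitated Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case integrality gap that split cuts leave on the standard formulation of capacitated facility location with metric transportation costs. Capacities are hard, demands are splittable, and facilities are opened before one of any number of demand scenarios is revealed. With at most $m$ facilities, the gap after $r$ rounds of split cuts, $1\le r\le m$, is $\Theta(1+\log(m/r))$. The upper bound needs only cuts derived from single scenarios in the space of opening and flow variables. The lower bound already holds for one scenario. For Euclidean distances in fixed dimension, and for shortest-path distances in planar graphs, one round gives a constant gap. If the cuts are instead derived in the Benders reformulation, the gap after $r$ rounds can be $\Omega(\sqrt{m/r})$, even on a line.

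**Keywords.** Split cuts, Capacitated facility location, Two-stage stochastic integer programs, Integrality gap

## 1 Introduction

We consider the two-stage capacitated facility location problem [5, 22]

$$
\begin{aligned}
\nu_{IP}=\min\ & \sum_{i\in I} f_ix_i+\sum_{k\in\mathcal K}p_k\sum_{i\in I}\sum_{j\in J}q_{ij}y^k_{ij}\\
\text{s.t. }& \sum_{i\in I}y^k_{ij}\ge\lambda^k_j, && j\in J,\ k\in\mathcal K,\\
& \sum_{j\in J}y^k_{ij}\le s_ix_i, && i\in I,\ k\in\mathcal K,\\
& x\in\{0,1\}^I,\quad y\ge0 .
\end{aligned}\tag{1}
$$

The set $I$ contains at most $m$ facilities, with opening costs $f_i\ge0$ and capacities $s_i>0$. Scenario $k$ has probability $p_k$ and gives each customer $j\in J$ a demand $\lambda_j^k\ge0$. Throughout, we assume that (1) is feasible and that the costs $q_{ij}$ come from a metric $q$ on $V=I\cup J$. Distinct points may be at distance zero. The *gap* of a lower bound $\nu$ is $\nu_{IP}/\nu$.

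Bodur, Dash, Günlük and Luedtke [5] compared two ways of adding split cuts to Benders decomposition. In *project-and-cut*, the flow variables are eliminated before the cuts are derived. In *scenario-based cut-and-project*, the cuts are derived in the variables $(x,y^k)$ of one scenario at a time, and the flows are eliminated afterwards. They proved that neither method dominates the other in general. On their instances of (1), however, the difference was large. An average root gap of 18.8% of the optimal value stayed above 15% under project-and-cut and fell below 1% under cut-and-project.

Earlier theory gives little reason to expect a guarantee behind this observation. Even with one scenario, the gap remains unbounded after a linear number of Sherali–Adams rounds. It also remains unbounded on a line after all the flow cover, effective capacity and submodular inequalities of [1] are added. Both results are due to Kolliopoulos and Moysoglou [20]. A constant gap was obtained by An, Singh and Svensson [2] with a specially designed multi-commodity flow relaxation.

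We show that one round of general-purpose split cuts does carry a guarantee, and that it is independent of the number of scenarios. The gap of scenario-based cut-and-project is at most $73$ in the Euclidean plane, $O(1)$ for shortest-path metrics of planar graphs, and $O(\log m)$ for every metric (Theorem 1 and Corollary 1). In contrast, $r$ rounds of project-and-cut can leave a gap of $\Omega(\sqrt{m/r})$ on a line (Theorem 3).

We also determine the value of further rounds on general metrics. After $r\le m$ rounds of cut-and-project, the worst-case gap is
$$\Theta\big(1+\log(m/r)\big)$$
(Theorems 2 and 4). Thus $m^{0.99}$ rounds improve on the first by only a constant factor, and a constant gap on all metrics requires $\Omega(m)$ rounds. To our knowledge, these bounds are new even for one scenario. They are worst-case statements, and the constants are far too large to predict the percentages reported in [5]. Section 4.4 discusses earlier work and the sources of the techniques we use.

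Section 2 introduces the cuts and the tools used to combine them. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2 Split Cuts, Potentials and Partitions

We write $x(T)=\sum_{i\in T}x_i$, and similarly $f(T)$, $s(T)$ and $\lambda(J')$. We also write $y(T,J')=\sum_{i\in T}\sum_{j\in J'}y_{ij}$, $fx=\sum_if_ix_i$ and $qy=\sum_{i,j}q_{ij}y_{ij}$.

### 2.1 Split cuts

Let $Q$ be a convex set whose variables include $x\in\mathbb R^I$. For $\pi\in\mathbb Z^I$ and $\pi_0\in\mathbb Z$, the split set $S(\pi,\pi_0)$ consists of the points with $\pi_0<\pi x<\pi_0+1$. The split closure is
$$SC(Q)=\bigcap_{\pi,\pi_0}\operatorname{conv}\big(Q\setminus S(\pi,\pi_0)\big).$$
We set $SC^0(Q)=Q$ and $SC^r(Q)=SC(SC^{r-1}(Q))$. For a demand vector $\lambda\ge0$, let
$$Q(\lambda)=\Big\{(x,y)\in[0,1]^I\times\mathbb R_+^{I\times J}:\ \sum_iy_{ij}\ge\lambda_j\ \ \forall j,\quad \sum_jy_{ij}\le s_ix_i\ \ \forall i\Big\}.$$
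The bound given by $r$ rounds of scenario-based cut-and-project is
$$\nu_r=\min\Big\{fx+\sum_kp_k\,qy^k:\ (x,y^k)\in SC^r(Q(\lambda^k))\ \text{ for all }k\in\mathcal K\Big\}.$$

The model in [5] also requires the total open capacity to cover the largest total demand. That constraint can only raise $\nu_r$, and it is redundant for one scenario, so it affects none of our results.

The first round will be analyzed through a single family of cuts.

**Lemma 1.** *Let $J'\subseteq J$, let $A,T\subseteq I$ be disjoint, and suppose that $e=\lambda(J')-s(A)>0$. Then every point of $SC(Q(\lambda))$ satisfies*
$$y\big(I\setminus(A\cup T),J'\big)\ \ge\ e\,\big(1-x(T)\big).\tag{2}$$

*Proof.* Consider a point of $Q(\lambda)$. If $x(T)\ge1$, the right-hand side is nonpositive. If $x(T)\le0$, the facilities in $T$ ship nothing and those in $A$ ship at most $s(A)$, so the others ship at least $e$ to $J'$. Hence (2) holds on both sides of a split. □

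### 2.2 Potentials

For $X\subseteq I$, let $R(X,\lambda)$ be the least transportation cost when the open facilities are those in $X$. It is infinite if $s(X)<\lambda(J)$. A *potential* is a function $\varphi:V\to\mathbb R_+$ with $|\varphi(u)-\varphi(v)|\le q_{uv}$ for all $u,v\in V$. With $\lambda$ fixed, we define for any $\psi:V\to\mathbb R_+$
$$\operatorname{val}(X,\psi)=\sum_{j\in J}\lambda_j\psi(j)-\sum_{i\in X}s_i\psi(i).$$
Transportation duality takes the following form.

**Lemma 2.** *$R(X,\lambda)$ is the supremum of $\operatorname{val}(X,\varphi)$ over all potentials. If it is finite, there are an optimal potential $\varphi$ and an optimal flow $\hat y$ such that $\sum_i\hat y_{ij}=\lambda_j$ for all $j$ and*
$$\hat y_{ij}>0\ \Rightarrow\ \varphi(j)=\varphi(i)+q_{ij},\qquad\quad \varphi(i)\Big(s_i-\sum_j\hat y_{ij}\Big)=0\ \text{ for } i\in X.\tag{3}$$

*Proof.* If $s(X)<\lambda(J)$, constant potentials make the supremum infinite. Otherwise, choose an optimal flow $\hat y$ that meets the demands exactly. Every potential satisfies
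$$q\hat y\ \ge\ \sum_{i,j}\hat y_{ij}\big(\varphi(j)-\varphi(i)\big)\ \ge\ \operatorname{val}(X,\varphi).$$
Let $b_i\ge0$ be optimal dual multipliers of the capacity constraints, and put $\varphi(v)=\min_{i\in X}(b_i+q_{iv})$. (If $X=\emptyset$, then $\lambda=0$ and we take $\varphi=0$.) This is a potential, $\varphi(i)\le b_i$ on $X$, and $\varphi(j)$ is at least the dual multiplier of customer $j$. Both inequalities above are therefore tight, which gives (3). □

The next lemma adds up cuts (2) over the level sets of a function, separately in each cell of a partition.

**Lemma 3.** *Let $(x,y)\in SC(Q(\lambda))$, and let $I$ be the disjoint union of $L$, $G$ and $B$. Let $\psi:V\to\mathbb R_+$ and $0\le\delta<1$. Let $\Pi$ be a partition of $V$ in which every cell $C$ satisfies*
$$x\big(\{i\in B\cap C:\psi(i)>0\}\big)\le\delta .$$
*Put $\chi_{ij}=1$ if $i$ and $j$ lie in different cells, and $\chi_{ij}=0$ otherwise. Then*
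$$(1-\delta)\operatorname{val}(L,\psi)\ \le\ \sum_{i\in G}s_ix_i\psi(i)+\sum_{i,j}y_{ij}\Big(|\psi(j)-\psi(i)|+\psi(j)\chi_{ij}\Big).$$

*Proof.* For a cell $C$ and $t\ge0$, let $W=\{v\in C:\psi(v)>t\}$. Then $x(B\cap W)\le\delta$. We claim that
$$(1-\delta)\big(\lambda(J\cap W)-s(L\cap W)\big)\ \le\ \sum_{i\in G\cap W}s_ix_i+y(I\setminus W,\,J\cap W).$$
This is clear if the left-hand side is nonpositive. Otherwise, apply (2) with $J'=J\cap W$, $A=L\cap W$ and $T=B\cap W$, and bound the flow from each $i\in G\cap W$ by $s_ix_i$.

Now integrate over $t$ and sum over the cells. Each point $v$ is counted with total weight $\psi(v)$. The variable $y_{ij}$ receives weight $\psi(j)$ if $\chi_{ij}=1$, and weight $\max\{0,\psi(j)-\psi(i)\}$ otherwise. □

### 2.3 Random partitions

A partition *separates* two points if it puts them in different cells. We call $q$ *$\beta$-decomposable* if, for every $\Delta>0$, there is a random partition of $V$ with two properties:

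- Facilities in the same cell are always within distance $\Delta$ of each other.
- Each pair $u,v\in V$ is separated with probability at most $\beta q_{uv}/\Delta$.

Euclidean distances in $\mathbb R^d$ are $d$-decomposable. Indeed, a randomly shifted grid of side $\Delta/\sqrt d$ separates $u$ and $v$ with probability at most $\sqrt d\,\|u-v\|_1/\Delta\le d\,\|u-v\|_2/\Delta$. Shortest-path metrics of weighted graphs that exclude a fixed minor are $O(1)$-decomposable [14, 19]. For general metrics we use the partition of Calinescu, Karloff and Rabani [6], in a local form.

**Lemma 4.** *Let $M\subseteq V$, $\Delta>0$ and $n\ge1$. Suppose that every point of $V$ has at most $n$ points of $M$ within distance $\Delta/2$. Then there is a random partition of $V$ in which points of $M$ in the same cell are within distance $\Delta$, and each pair $u,v$ is separated with probability at most $2(1+\ln 2n)\,q_{uv}/\Delta$.*

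*Proof.* Choose $t$ uniformly in $[0,\Delta/2]$ and, independently, a uniformly random order of $M$. Assign each point to the first member of $M$ within distance $t$. Points with the same assignment form a cell. The unassigned points form one more cell, which contains no point of $M$.

Fix $u$ and $v$. List the at most $2n$ members of $M$ within distance $\Delta/2$ of $\{u,v\}$, in nondecreasing order of that distance. If $u$ and $v$ are separated, then the first member in the random order whose ball of radius $t$ meets $\{u,v\}$ covers exactly one of them.

Suppose this is the $a$-th member of the list. Then $t$ lies between its distances to $u$ and to $v$, which has probability at most $2q_{uv}/\Delta$. It must also precede the first $a-1$ members of the list in the random order, which has probability $1/a$. Summing over $a$ gives the bound. □

Taking $M=I$ shows that every metric is $2(1+\ln2m)$-decomposable. We will need partitions whose scale near $v$ is proportional to $\varphi(v)$.

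**Lemma 5.** *Let $\varphi$ be a potential and let $\eta>0$. For each integer $\ell$, let $\Pi_\ell$ be a random partition that separates each pair $u,v$ with probability at most $\beta q_{uv}/(\eta2^\ell)$. Then there is a random partition $\Pi$ such that:*

*(a) For every cell of $\Pi$, either $\varphi$ vanishes on it, or there is an $\ell$ such that it lies in a cell of $\Pi_\ell$ and $\varphi\ge2^\ell$ on it.*

*(b) $\varphi(j)\Pr[\Pi\text{ separates }i\text{ and }j]\le(3+4\beta/\eta)\,q_{ij}$ for all $i\in I$ and $j\in J$.*

*Proof.* Choose $\theta$ uniformly in $[0,1)$, independently of the $\Pi_\ell$. Give each $v$ with $\varphi(v)>0$ the level $\ell=\lfloor\log_2\varphi(v)-\theta\rfloor$, so that $2^\ell\le\varphi(v)<2^{\ell+2}$. Divide the points of level $\ell$ according to $\Pi_\ell$, and put the zeros of $\varphi$ in a cell of their own. This gives (a).

Part (b) is trivial if $\varphi(j)\le2q_{ij}$. Otherwise $\varphi(i)>\varphi(j)/2$, and the levels of $i$ and $j$ differ with probability at most $|\log_2\varphi(i)-\log_2\varphi(j)|\le3q_{ij}/\varphi(j)$. Given $\theta$, the partition $\Pi_\ell$ for the level of $j$ separates the pair with probability at most $4\beta q_{ij}/(\eta\varphi(j))$. □

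## 3 Guarantees for Scenario-based Cut-and-Project

The same facilities must serve every scenario, so we round $x$ without looking at the demands. The cuts are used afterwards, to show that the rounded solution is cheap in each scenario.

### 3.1 Rounding the first-stage variables

Given a potential $\varphi$, we call a set $T\subseteq V$ *$\eta$-narrow* if its diameter is at most $\eta\,\varphi(v)$ for every $v\in T$.

**Lemma 6.** *Let $x\in[0,1]^I$, $0<\gamma<1$ and $L=\{i:x_i\ge\gamma\}$. There is a set $O\subseteq I\setminus L$ with $f(L\cup O)\le(2/\gamma)fx$ that has the following property. For every potential $\varphi$, the set $I\setminus L$ can be partitioned into $G$ and $B$ so that*

*(a) $x(T)<\gamma$ for every $\frac18$-narrow set $T\subseteq B$;*

*(b) $\sum_{i\in G}s_ix_i\varphi(i)\le20\gamma\sum_{o\in O}s_o\varphi(o)$.*

*Proof.* Let $I_0=I\setminus L$. For $i\in I_0$ and $t\ge0$, put
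$$N(i,t)=\{h\in I_0:\ s_h\ge s_i,\ q_{ih}\le t\}.$$
Let $\rho_i$ be the least $t$ with $x(N(i,t))\ge\gamma$, or $\infty$ if there is none. Let $I_1=\{i\in I_0:\rho_i<\infty\}$, and write $N_i=N(i,\rho_i)$ for $i\in I_1$. We will construct $O$ and a map $\sigma:I_1\to O$ such that
$$q_{i\sigma(i)}\le6\rho_i\ \ (i\in I_1),\qquad\quad\sum_{i:\,\sigma(i)=o}s_ix_i\le5\gamma s_o\ \ (o\in O).\tag{4}$$

*Step 1: opening a large enough facility nearby.* Start with weights $w_i=0$ for $i\in I_1$. Call $h\in I_0$ *tight* if $\sum_{i:h\in N_i}w_i=f_h$. Process $I_1$ in nondecreasing order of $\rho_i$. At the turn of $i$, raise $w_i$ until $N_i$ contains a tight facility, which we call $h(i)$. If $N_i$ already contains one, $w_i$ stays zero.

Two tight facilities *conflict* if both lie in some $N_i$ with $w_i>0$. Scan the tight facilities in nonincreasing order of capacity, and keep each one that conflicts with none kept before it. Let $O_1$ be the set kept. Each positive weight contributes to at most one member of $O_1$, so
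$$f(O_1)\le\sum_{i\in I_1}w_i\le\frac1\gamma\sum_{i\in I_1}w_i\,x(N_i)\le\frac1\gamma\sum_{h\in I_0}f_hx_h .$$

Every $i\in I_1$ has some $o(i)\in O_1$ with $s_{o(i)}\ge s_i$ and $q_{i\,o(i)}\le3\rho_i$. If $h(i)$ is kept, take $o(i)=h(i)$. Otherwise, take a kept facility of at least the same capacity that conflicts with $h(i)$, say through $N_{i'}$. Since $w_{i'}>0$ and $h(i)\in N_{i'}$, the turn of $i'$ was not later than that of $i$. Thus $\rho_{i'}\le\rho_i$, and the distance from $i$ to $o(i)$ is at most $\rho_i+2\rho_{i'}\le3\rho_i$.

*Step 2: controlling the loads.* Put $\sigma(i)=i$ for $i\in I_1\cap O_1$. For each $o\in O_1$ and each integer $c\ge0$, consider the class
$$\{i\in I_1\setminus O_1:\ o(i)=o,\ \ 2^{-c-1}s_o<s_i\le2^{-c}s_o\}.$$
Sort it by nondecreasing distance from $o$. Cut it into consecutive nonempty blocks, ending a block as soon as its $x$-mass reaches $\gamma$. Every block has mass less than $2\gamma$, and every block but the last has mass at least $\gamma$.

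Let $O_2$ contain a cheapest facility from every block that is not the last of its class, and let $O=O_1\cup O_2$. The blocks are disjoint, so $f(O_2)\le\gamma^{-1}\sum_{h\in I_0}f_hx_h$. Together with $f(L)\le\gamma^{-1}\sum_{i\in L}f_ix_i$, this proves the cost bound.

Let $\sigma$ send the first block of a class to $o$, and each later block to the facility chosen from the block before it. By the sorting, $q_{i\sigma(i)}\le2q_{io}\le6\rho_i$. A facility $h\in O_2$ receives one block, whose capacities are at most $2s_h$, so its load in (4) is at most $4\gamma s_h$. A facility $o\in O_1$ has load at most $\gamma s_o+\sum_{c\ge0}2\gamma\,2^{-c}s_o=5\gamma s_o$. This proves (4).

*Step 3: the sets $G$ and $B$.* Given $\varphi$, let $G=\{i\in I_0:\rho_i\le\varphi(i)/8\}$ and $B=I_0\setminus G$.

Let $T\subseteq B$ be nonempty and $\frac18$-narrow, and let $i\in T$ have the least capacity. Then $T\subseteq N(i,\varphi(i)/8)$ and $\varphi(i)/8<\rho_i$, which gives (a). For $i\in G$ we have $\varphi(\sigma(i))\ge\varphi(i)-6\rho_i\ge\varphi(i)/4$. Hence (b) follows from (4). □

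### 3.2 One round of split cuts

**Theorem 1.** *Let $q$ be $\beta$-decomposable. For every $x\in[0,1]^I$ there is a set $X\subseteq I$ with $f(X)\le42\,fx$ such that*
$$R(X,\lambda)\le(5+34\beta)\,qy$$
*for all $\lambda$ and $y$ with $(x,y)\in SC(Q(\lambda))$. Consequently, $\nu_{IP}\le\max\{42,\,5+34\beta\}\,\nu_1$ for any number of scenarios.*

*Proof.* Apply Lemma 6 with some $\gamma\le1/21$, and let $X=L\cup O$. Fix $\lambda$ and $y$ with $(x,y)\in SC(Q(\lambda))$. Let $\varphi$ be any potential, with its sets $G$ and $B$.

Let $\Pi_\ell$ be the partition given by decomposability for $\Delta=2^\ell/8$, and let $\Pi$ come from Lemma 5 with $\eta=1/8$. In every cell on which $\varphi$ is positive, the facilities form a $\frac18$-narrow set. By Lemma 6(a), Lemma 3 applies with $\psi=\varphi$ and $\delta=\gamma$. Taking expectations over $\Pi$ and using Lemmas 5(b) and 6(b), we obtain
$$(1-\gamma)\operatorname{val}(L,\varphi)\le20\gamma\sum_{o\in O}s_o\varphi(o)+(4+32\beta)\,qy .$$
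Since $20\gamma\le1-\gamma$, it follows that
$$\operatorname{val}(X,\varphi)\le\frac{4+32\beta}{1-\gamma}\,qy\le(5+34\beta)\,qy.\tag{5}$$
Lemma 2 now bounds $R(X,\lambda)$, and the choice $\gamma=1/21$ gives $f(X)\le42\,fx$.

For the last claim, apply this to an optimal solution of the problem defining $\nu_1$. The set $X$ is the same for all scenarios. □

The values of $\beta$ in Section 2.3 give the following bounds.

**Corollary 1.** *For any number of scenarios, the gap of $\nu_1$ is at most $42$ on a line, at most $73$ in the Euclidean plane, and $O(d)$ in Euclidean dimension $d$. It is $O(1)$ for shortest-path metrics of graphs that exclude a fixed minor, and $O(1+\log m)$ for every metric.*

Separation over the split closure is NP-hard in general [7], but this proof uses little of the closure. Once an optimal potential for $X$ and a partition $\Pi$ are fixed, Lemma 3 involves at most $|I|+|J|$ explicit cuts (2) per scenario.

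### 3.3 Several rounds of split cuts

The logarithm in Corollary 1 comes from regions that contain many facilities of $B$. Each additional round lets us handle one such region by a disjunction.

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Let $q$ be any metric and let $1\le r\le m$. For every $x\in[0,1]^I$ there is a set $X\subseteq I$ with $f(X)\le400\,fx$ such that*
$$R(X,\lambda)\le c_1\big(1+\ln(m/r)\big)\,qy$$
*for all $\lambda$ and $y$ with $(x,y)\in SC^r(Q(\lambda))$. Consequently, the gap of $\nu_r$ is $O(1+\log(m/r))$ for any number of scenarios.*

*Proof.* Apply Lemma 6 with $\gamma=1/200$, and let $X=L\cup O$. Fix $\lambda$ and $y$ with $(x,y)\in SC^r(Q(\lambda))$. Inequality (5) holds for this $\gamma$, so $R(X,\lambda)$ is finite. Take $\varphi$ and $\hat y$ from Lemma 2, and take the corresponding sets $G$ and $B$ from Lemma 6.

Choose a maximal family $T_1,\dots,T_t$ of disjoint $\frac1{64}$-narrow subsets of $B$, each with more than $m/r$ elements. Then $t\le r-1$. Call the remaining facilities of $B$ *light*. Every $\frac1{64}$-narrow set of light facilities has at most $m/r$ elements.

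*Step 1: disjunctions on the sets $T_a$.* Starting from $(x,y)$, we make one random move for each $a=1,\dots,t$. Before move $a$, the current point lies in $SC^{r-a+1}(Q(\lambda))$. It is therefore a convex combination of points of $SC^{r-a}(Q(\lambda))$, each of which satisfies $x(T_a)=0$ or $x(T_a)\ge1$. Move to one of these points, with probability equal to its coefficient. Put $a$ in a set $Z$ if the new point satisfies $x(T_a)\ge1$.

The final point $(x',y')$ lies in $SC(Q(\lambda))$ and has expectation $(x,y)$. A coordinate that reaches zero stays there, because all points are nonnegative. Since every move preserves expectations,
$$x'(T_a)=0\ \text{ for }a\notin Z,\qquad\quad\Pr[a\in Z]\le x(T_a).\tag{6}$$

Let $Y$ be the union of the sets $T_a$ with $a\in Z$ and of all $\frac1{64}$-narrow sets $T\subseteq B$ with $x'(T)>1/2$. Define
$$\psi(v)=\min\Big\{\varphi(v),\ 32\min_{i\in Y}q_{iv}\Big\},$$
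with $\psi=\varphi$ if $Y$ is empty. Then $0\le\psi\le\varphi$, the function $\psi$ vanishes on $Y$, and $|\psi(u)-\psi(v)|\le32q_{uv}$.

*Step 2: a lower bound on $\mathbb E\operatorname{val}(L,\psi)$.* Fix a customer $j$, and let $B_j=\{i\in B:q_{ij}\le\varphi(j)/17\}$. This set has diameter at most $2\varphi(j)/17$, and $\varphi\ge16\varphi(j)/17$ on it. So it is $\frac18$-narrow, and $x(B_j)<\gamma$.

Suppose that $\psi(j)<\varphi(j)$. Then one of the narrow sets that make up $Y$ contains a facility $i$ with $q_{ij}<\varphi(j)/32$. As $\varphi(i)\le\frac{33}{32}\varphi(j)$, every point of that set is at distance at most
$$\Big(\frac1{32}+\frac{33}{32}\cdot\frac1{64}\Big)\varphi(j)\le\frac{\varphi(j)}{17}$$
from $j$. Hence either $T_a\subseteq B_j$ for some $a\in Z$, or $x'(B_j)>1/2$. The first event has probability at most $\gamma$, by (6) and the disjointness of the $T_a$. The second has probability at most $2\gamma$, by Markov's inequality. Therefore
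$$\Pr[\psi(j)<\varphi(j)]\le3\gamma .$$

By (3), $\psi$ vanishes at every facility of $L$ that $\hat y$ does not saturate. Thus
$$\operatorname{val}(L,\psi)=\sum_{i\in L}\sum_j\hat y_{ij}\big(\psi(j)-\psi(i)\big)+\sum_{i\in O}\sum_j\hat y_{ij}\psi(j).$$
Let $\hat y_{ij}>0$. The difference $\psi(j)-\psi(i)$ is at least $q_{ij}$ when $\psi(j)=\varphi(j)$, and it is always at least $-32q_{ij}$. Its expectation is therefore at least $(1-99\gamma)q_{ij}\ge q_{ij}/2$. Also, $\mathbb E\psi(j)\ge\varphi(j)/2=(q_{ij}+\varphi(i))/2$. Using (3) once more, we get
$$\mathbb E\operatorname{val}(L,\psi)\ \ge\ \frac12R(X,\lambda)+\frac12\sum_{o\in O}s_o\varphi(o).\tag{7}$$

*Step 3: an upper bound on $\mathbb E\operatorname{val}(L,\psi)$.* For each integer $\ell$, let $M_\ell$ be the set of light facilities with $\varphi\ge2^\ell$, and let $\Delta=2^\ell/64$. The members of $M_\ell$ within distance $\Delta/2$ of any point form a $\frac1{64}$-narrow set, so there are at most $m/r$ of them. Lemma 4 gives partitions $\Pi_\ell$ that satisfy the hypothesis of Lemma 5 with
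$$\eta=1/64,\qquad\beta=2\big(1+\ln(2m/r)\big).$$
Draw the resulting partition $\Pi$ independently of the moves in Step 1.

We check that Lemma 3 applies to $(x',y')$ and $\psi$ with $\delta=1/2$. Fix a cell, and consider its facilities in $B$ at which $\psi$ is positive. None of them lies in $Y$. Those that belong to some $T_a$ have $x'_i=0$, by (6). The light ones form a $\frac1{64}$-narrow set, by Lemmas 4 and 5(a). Their $x'$-mass is at most $1/2$, since otherwise they would lie in $Y$.

Taking expectations in Lemma 3, and using $\psi\le\varphi$ and Lemmas 5(b) and 6(b), we obtain
$$\frac12\,\mathbb E\operatorname{val}(L,\psi)\ \le\ \frac1{10}\sum_{o\in O}s_o\varphi(o)+(35+256\beta)\,qy .$$
Together with (7), this gives $R(X,\lambda)\le4(35+256\beta)\,qy$. □

At $r=m$, the closure is the mixed-integer hull of each scenario [3], and $\nu_m$ is the dual decomposition bound [9]. Theorem 2 thus covers the whole range from one round of cuts to dual decomposition.

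## 4 Limitations of Split Cuts

Both constructions in this section have one scenario and $2N$ facilities, where $N=\lfloor m/2\rfloor$. Half of the facilities are *free*, with opening cost zero, and the other half are *costly*. We use a parameter $\varepsilon$ for which $1/\varepsilon\ge2$ is an integer.

### 4.1 Points that survive many rounds

**Lemma 7.** *Let $Q$ be a convex set whose variables include $x$. For each set $A$ of at most $2r/\varepsilon$ costly facilities, let $\mathcal P(A)\subseteq Q$ satisfy the following conditions.*

*(i) Every point of $\mathcal P(A)$ has $x_i=1$ at the free facilities, $x_i\in\{0,1\}$ on $A$, and $x_i\in[\varepsilon/2,3\varepsilon/2]$ at the other costly facilities. Changing these last coordinates within that interval keeps the point in $\mathcal P(A)$.*

*(ii) If $|A|<2r/\varepsilon$ and $i\notin A$ is costly, then every point of $\mathcal P(A)$ is a convex combination of points of $\mathcal P(A\cup\{i\})$ whose $x$-parts differ from its own only in coordinate $i$.*

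*Then every point of $\mathcal P(\emptyset)$ with $x_i=\varepsilon$ at all costly facilities lies in $SC^r(Q)$.*

*Proof.* We prove the following for $t=0,\dots,r$ by induction. Let $A\subseteq A'$ be sets of costly facilities with $|A'|\le2(r-t)/\varepsilon$. Then $SC^t(Q)$ contains every point of $\mathcal P(A)$ that has $x_i=\varepsilon$ at all costly facilities outside $A'$.

The case $t=0$ is immediate. Let $t\ge1$. By (ii) and convexity, we may assume that $A=A'$. The point lies in $SC^{t-1}(Q)$ by induction, so it suffices to consider a split set $S(\pi,\pi_0)$ that contains it. Let $T$ be the set of costly $i\notin A$ with $\pi_i\ne0$.

If $|T|\le2/\varepsilon$, then by (ii) the point is a convex combination of points of $\mathcal P(A\cup T)$ with the same $x$-coordinates outside $T$. At these points $\pi x$ is an integer, and they lie in $SC^{t-1}(Q)$ by induction.

Otherwise, choose $T'\subseteq T$ with $|T'|=2/\varepsilon$. Form two points by adding, and by subtracting, $(\varepsilon/2)\operatorname{sign}(\pi_i)$ in every coordinate $i\in T'$. The value of $\pi x$ changes by at least one, so both points lie outside the split set. They lie in $SC^{t-1}(Q)$, by induction with $A'=A\cup T'$. The original point is their midpoint. □

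### 4.2 Limitations of project-and-cut

For one scenario, the LP relaxation of the Benders reformulation is
$$P^{LP}=\{(x,z):\ z\ge qy\ \text{ for some }y\text{ with }(x,y)\in Q(\lambda)\}.$$
Let $\mu_r$ be the infimum of $fx+z$ over $SC^r(P^{LP})$. This is the bound given by $r$ rounds of project-and-cut when all Benders cuts are available.

**Theorem 3.** *For all $1\le r\le m$, there is an instance on a line, with one scenario and at most $m$ facilities, for which the gap of $\mu_r$ is at least $\frac19\sqrt{m/r}$.*

*Proof.* The claim is trivial if $N\le r$, so let $N>r$ and $1/\varepsilon=\lceil\sqrt{N/r}\,\rceil$. For $j=1,\dots,N$, place at the point $3j$ a customer with demand $1$ and a costly facility with cost $1$ and capacity $2/\varepsilon$. Place a free facility with capacity $1$ at $3j+1$. For each $j$, an integer solution either opens the costly facility at $3j$ or pays at least $1$ to serve customer $j$. Thus $\nu_{IP}\ge N$.

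Let $\mathcal P(A)$ consist of all $(x,z)$ with $x$ as in Lemma 7(i) and $z=2r/\varepsilon$. A costly facility outside $A$ has $s_ix_i\ge1$, so it can serve its customer at no cost. Each of the other $|A|$ customers can be served at cost $1$. Hence $\mathcal P(A)\subseteq P^{LP}$, and conditions (i) and (ii) clearly hold. Lemma 7 gives
$$\mu_r\le N\varepsilon+2r/\varepsilon\le5\sqrt{Nr}.$$
The result follows from $N\ge m/3$. □

### 4.3 Limitations of cut-and-project

In the extended space, condition (ii) is harder to meet. Closing a facility reroutes its load through the network, and the flow variables must remain nonnegative in whatever order the facilities are closed. We choose the routes by the online matching argument of Feldman, Friedman and Pippenger [15].

**Lemma 8.** *Let $n\ge1$ be an integer, and let $H$ be a graph with at least $4n$ vertices in which every set $W$ of at most $4n$ vertices has at least $4|W|$ neighbors. Suppose that up to $n$ distinct vertices are presented one at a time. Then each can be given, on arrival, two distinct neighbors as its children, so that no vertex has more than one parent.*

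*Proof.* Give each vertex two slots, one for each child. For a set $E$ of slots, let $\Gamma(E)$ be the set of vertices adjacent to at least one of their owners. Then $|\Gamma(E)|\ge2|E|$ whenever $|E|\le4n$. Let $M$ be the set of children chosen so far, so that $|M|\le2n$. The function $g(E)=|\Gamma(E)\setminus M|-|E|$ is submodular.

We maintain $g(E)\ge0$ for every set $E$ of at most $4n$ unfilled slots. This holds initially. Call such a set *critical* if $g(E)=0$. A critical set satisfies $|E|\ge2|E|-|M|$, so it has at most $2n$ elements. By submodularity, the union of two critical sets is therefore critical.

To fill a slot $e$, let $E^*$ be the union of all critical sets that avoid $e$. Since $g(E^*)=0$ and $g(E^*\cup\{e\})\ge0$, the owner of $e$ has a neighbor outside $M\cup\Gamma(E^*)$. Use that neighbor. The value of $g$ is unchanged on the critical sets that avoid $e$, and it falls by at most one on the other sets. So the invariant is preserved. □

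**Theorem 4.** *There is an absolute constant $c_2>0$ such that, for all $1\le r\le m$, some metric instance with one scenario and at most $m$ facilities has*
$$\nu_{IP}/\nu_r\ \ge\ c_2\big(1+\ln(m/r)\big).$$

*Proof.* We may assume that $m/r$ exceeds a large constant. There is a constant $c_0\in(0,1)$ such that, for every large $N$, some connected graph $H$ on $N$ vertices has maximum degree at most $8$ and the following property: every set $W$ of at most $c_0N$ vertices has at least $4|W|$ neighbors. Random $8$-regular graphs provide examples [16]. Let $1/\varepsilon$ be the largest power of two with $64r/\varepsilon^2\le c_0N$. Then $1/\varepsilon=\Theta(\sqrt{m/r})$, and Lemma 8 applies with $n=16r/\varepsilon^2$.

*The instance.* Let $U=8(2+4/\varepsilon)$. At each vertex of $H$, place

- a customer with demand $U+1$,
- a free facility with capacity $U$,
- a costly facility with capacity $4/\varepsilon$ and cost $1/\varepsilon$.

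Let $q$ be the distance in $H$. We identify the costly facilities with the vertices.

*The integer optimum.* Every feasible solution opens a costly facility. If it opens at least $\sqrt\varepsilon N$ of them, it costs at least $N/\sqrt\varepsilon$. Otherwise, let $\varphi$ be the distance to the nearest open costly facility. By Lemma 2, the transportation cost is at least $\sum_v\varphi(v)$, where the sum is over the vertices of $H$.

For $t=\lfloor\log_8(1/(2\sqrt\varepsilon))\rfloor$, at most $\sqrt\varepsilon N\,8^t\le N/2$ vertices have $\varphi(v)<t$. So the sum is at least $Nt/2$. In both cases the cost is $\Omega(N\log(m/r))$. It remains to show that $\nu_r\le17N$.

*Describing the flows.* Let $a$ assign a real number $a_{vw}$ to each ordered pair of adjacent vertices, and put
$$u_v=1-\sum_wa_{vw}+\sum_wa_{wv}.$$
Define a vector $y(a)$ as follows. The free facility at $v$ ships $2-a_{vw}$ to the customer at each neighbor $w$, and ships the rest of its capacity $U$ to the customer at $v$. The costly facility at $v$ ships $u_v$ to the customer at $v$.

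Every customer then receives exactly $U+1$. Hence, if $x\in[0,1]^I$ equals one at the free facilities, we have $(x,y(a))\in Q(\lambda)$ whenever
$$-4/\varepsilon\le a_{vw}\le2\qquad\text{and}\qquad0\le u_v\le(4/\varepsilon)\,x_v\tag{8}$$
for all vertices $v$ and neighbors $w$.

*Fixing a facility.* Start from $a=0$, and let $2^\tau=8/\varepsilon$. We fix up to $2r/\varepsilon$ vertices, one after another. To fix $v$, first declare it fixed. Then use Lemma 8 to give children, generation by generation, to $v$ and to all its descendants fewer than $\tau$ generations below it, unless they already have children. This presents fewer than $8/\varepsilon$ vertices, so at most $n$ are presented in total.

Consider the random walk that starts at $v$ and repeatedly moves to a uniformly random child. It stops at the first time $t\ge\tau$ at which it is at a currently unfixed vertex. The walk is well defined because fixed vertices have children. Let $a^v_{ww'}$ be its expected number of steps from $w$ to $w'$.

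No vertex has two parents. So for each $w$ and $t$, at most one sequence of $t$ parent-to-child steps ends at $w$. Summing over the walks of all fixed vertices gives
$$\sum_v\Pr[\text{the walk from }v\text{ is at }w\text{ after }t\text{ steps}]\le2^{-t}.$$
In particular, each walk has finite expected length, and
$$\sum_va^v_{ww'}\le1,\qquad\quad\sum_v\Pr[\text{the walk from }v\text{ stops at }w]\le2^{1-\tau}=\varepsilon/4.\tag{9}$$

To finish fixing $v$, take any $\xi\in[\varepsilon/2,3\varepsilon/2]$ and replace $a$ by $a+b_va^v$. There are two possible outcomes, given in terms of the current value of $u_v$:
$$x_v=0,\ \ b_v=u_v\qquad\text{or}\qquad x_v=1,\ \ b_v=-u_v(1-\xi)/\xi.\tag{10}$$

Let $\mathcal P(A)$ consist of all points $(x,y(a))$ obtained by fixing the vertices of $A$ in any order, with any values of $\xi$ and any outcomes. Here $x$ equals one at the free facilities and is arbitrary in $[\varepsilon/2,3\varepsilon/2]$ at the unfixed costly ones.

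Condition (i) of Lemma 7 holds by definition. For (ii), fix the new vertex $v$ with $\xi=x_v$, and weight the outcomes in (10) by $1-\xi$ and $\xi$. The average of $b_v$ is zero and $y(a)$ is affine in $a$, so this recovers the original point.

*Feasibility.* We show by induction on the fixings that every $b_v$ lies in $[-4/\varepsilon,2]$. If this holds so far, then (9) shows that every unfixed $w$ has
$$u_w=1+\sum_vb_v\Pr[\text{the walk from }v\text{ stops at }w]\in[0,2].$$
By (10), the next coefficient also lies in $[-4/\varepsilon,2]$.

The bounds on $a$ in (8) now follow from (9). An unfixed vertex has $(4/\varepsilon)x_w\ge2\ge u_w\ge0$. When $v$ is fixed, $u_v$ becomes $0$ in the first outcome and $u_v/\xi\in[0,4/\varepsilon]$ in the second. It never changes again, because later walks neither start nor stop at $v$. Thus (8) holds, and $\mathcal P(A)\subseteq Q(\lambda)$.

By Lemma 7, $SC^r(Q(\lambda))$ contains the point of $\mathcal P(\emptyset)$ with $x_v=\varepsilon$ at every costly facility. Its opening cost is $N$ and its transportation cost is at most $16N$. □

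All points in this proof meet the demands with equality and satisfy $y_{ij}\le\lambda_jx_i$. Theorem 4 therefore also holds when these constraints are added to the formulation. The demands and capacities are integers, so we may also replace each customer by unit-demand copies and divide its flows equally among them. It follows that $o(m)$ rounds of split cuts do not imply the constant-gap relaxation of [2].

Split cuts derived from all scenarios together give a bound of at least $\nu_r$, and exactly $\nu_r$ when there is one scenario. By Theorems 2 and 4, their worst-case gap is also $\Theta(1+\log(m/r))$.

### 4.4 Related literature

The advantage of split cuts in an extended space was demonstrated in [5] and developed in [4]. For general two-stage covering problems, Dey, Molinaro and Wang [13] show that single-scenario cuts can lose a factor that grows linearly with the number of scenarios. Theorem 1 excludes any such dependence for (1) with metric costs.

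For one scenario, the closest positive result is that of An, Singh and Svensson [2], whose constant was later reduced to about $9.09$ by Kao [18]. Their relaxation has a constant gap on every metric, which Theorem 4 shows is impossible for the split closure. We follow [2] in opening the facilities with large $x_i$ and exploiting the spare capacity created by rounding the others. The closest negative results are those of [20]. Our lower-bound instance shares with theirs the use of free capacity that falls just short of demand.

The inequalities (2) are not new. They are of the knapsack cover and flow cover type used by Carr et al. [10] and, for single-demand facility location, by Carnes and Shmoys [8]. Step 1 of Lemma 6 is the primal-dual method of Jain and Vazirani [17], with an ordering of facilities in the spirit of Shmoys, Swamy and Levi [23]. Random partitions with a locally varying scale come from [6] and from Lee and Naor [21]. Lemma 7 follows the usual inductive pattern for rank lower bounds [11], and the example in Theorem 3 is related to the one analyzed by Cornuéjols and Li [12].

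## 5 Concluding Remarks

For capacitated facility location with metric costs, the order of cutting and projecting changes the worst-case gap. One round of single-scenario split cuts before projection gives a logarithmic gap in general and a constant gap in the plane. After projection, a constant gap requires a linear number of rounds even on a line.

We have not tried to optimize the constants, and the true gap of the split closure in the plane remains unknown. Theorem 4 concerns the standard variables $(x,y)$ only. We do not know whether each scenario has a polynomial-size extended formulation, independent of the opening costs, whose split closure has a constant gap on every metric.

## References

[1] K. Aardal, Y. Pochet, and L. A. Wolsey. Capacitated facility location: valid inequalities and facets. *Math. Oper. Res.*, 20:562–582, 1995.

[2] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM J. Comput.*, 46:272–306, 2017.

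[3] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0-1 programs. *Math. Program.*, 58:295–324, 1993.

[4] M. Bodur, S. Dash, and O. Günlük. Cutting planes from extended LP formulations. *Math. Program.*, 161:159–192, 2017.

[5] M. Bodur, S. Dash, O. Günlük, and J. Luedtke. Strengthened Benders cuts for stochastic integer programs with continuous recourse. *INFORMS J. Comput.*, 29:77–91, 2017.

[6] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34:358–372, 2005.

[7] A. Caprara and A. Letchford. On the separation of split cuts and related inequalities. *Math. Program.*, 94:279–294, 2003.

[8] T. Carnes and D. B. Shmoys. Primal-dual schema for capacitated covering problems. *Math. Program.*, 153:289–308, 2015.

[9] C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Oper. Res. Lett.*, 24:37–45, 1999.

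[10] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proc. SODA*, 2000.

[11] V. Chvátal, W. Cook, and M. Hartmann. On cutting-plane proofs in combinatorial optimization. *Linear Algebra Appl.*, 114/115:455–499, 1989.

[12] G. Cornuéjols and Y. Li. On the rank of mixed 0,1 polyhedra. *Math. Program.*, 91:391–397, 2002.

[13] S. S. Dey, M. Molinaro, and Q. Wang. Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs. *Math. Oper. Res.*, 43:304–332, 2018.

[14] J. Fakcharoenphol and K. Talwar. An improved decomposition theorem for graphs excluding a fixed minor. In *Proc. APPROX*, 2003.

[15] P. Feldman, J. Friedman, and N. Pippenger. Wide-sense nonblocking networks. *SIAM J. Discrete Math.*, 1:158–173, 1988.

[16] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 43:439–561, 2006.

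[17] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48:274–296, 2001.

[18] M.-J. Kao. On the integrality gap of MFN relaxation for the capacitated facility location problem. In *Proc. SODA*, 2023.

[19] P. Klein, S. A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proc. STOC*, 1993.

[20] S. G. Kolliopoulos and Y. Moysoglou. Sherali-Adams gaps, flow-cover inequalities and generalized configurations for capacity-constrained facility location. In *Proc. APPROX*, 2014. arXiv:1312.0722.

[21] J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160:59–95, 2005.

[22] F. V. Louveaux. Discrete stochastic location models. *Ann. Oper. Res.*, 6:23–34, 1986.

[23] D. B. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. In *Proc. SODA*, 2004.
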